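# A Short Proof of the Stability and Performance Formulas for a Half-Duplex Relay with Saturated Users and MPR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note we revisit the slotted random access network of Pappas, Ephremides and Traganitis, in which finitely many saturated users reach a destination with the help of one half-duplex relay. The relay has an infinite buffer and generates no traffic, both receivers have multi-packet reception, and the channel is independent from slot to slot. We give a short proof of the stability condition for the relay's queue and, when the queue is stable, of the formulas for its probability of being empty, its arrival rate, its average size and the throughput per user. We write down an invariant measure and verify it with one finite telescoping sum. The formulas then follow from a geometric series. The users need not be symmetric, and the stability condition is shown to be necessary as well as sufficient.

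**Keywords:** Relay, Multi-packet reception, Stability, Invariant measure

## 1. Introduction

In this note we consider a relay that keeps the packets it overhears and the destination misses, and forwards them later by random access. Pappas, Ephremides and Traganitis [1] analyzed this system with saturated users, a half-duplex relay and multi-packet reception (MPR). Their main result is that the relay's queue is stable when the relay's transmission probability $q_0$ exceeds an explicit threshold. In that range they give formulas for the queue and show that the throughput of each user is independent of $q_0$. They treat two arbitrary users and $n$ symmetric users.

The proof in [1] obtains stability from a Lyapunov drift. It then takes the Z-transform of the stationary distribution from [2], and finds the average queue size from the derivative of that transform at a removable singularity. Corresponding formulas for a full-duplex relay are given in [3]. The queue is a chain of M/G/1 type, so other classical methods also apply. One can equate stationary moments, as Kendall did [4], once stability and the finiteness of the moments have been established separately. One can also turn the balance equations into a recursion [5, Section 6.5], whose solution must then be summed, with a convergence argument, for the total mass and again for the mean.

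The ingredients of our proof are known. Beneš [6] expressed the M/G/1 waiting time as a geometric sum of residual service times, and the measure below is a discrete analogue of his formula. That formula has been explained through the last-come first-served discipline and through ladder heights [7, 8, 9]. Identity (3) below is the standard identity for the discrete equilibrium distribution; see Peköz, Röllin and Ross [10, Remark 2.2]. The closest computation to ours that we know is their application of it to partial sums, for the purpose of geometric approximation [10, proof of Theorem 3.1].

Our contribution is to use this identity to check the Beneš form directly on the relay's queue, before anything is known about stability. The check reduces to the balance relations of a birth–death chain. This single step gives both directions of the stability condition and the whole stationary distribution, from which the formulas of [1] can be read off. It needs no Lyapunov function, transform, moment equation, truncation or auxiliary queueing discipline. The only outside result is the basic uniqueness and convergence theorem for Markov chains.

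The model is set out in Section 2. Section 3 contains the proof, the resulting theorem and its specialization to the two cases of [1]. Section 4 gives a numerical example, and Section 5 concludes.

## 2. System Model

### 2.1. Network Model

There are $n\ge1$ users, a relay (node $0$) and a destination $d$. A transmission lasts one slot. User $i$ always has a packet and sends it with probability $q_i\in(0,1]$. The relay sends a packet with probability $q_0\in(0,1)$ if its queue is nonempty, and is silent otherwise. These choices are independent across nodes and slots.

The relay receives only while it is silent. It then places in an infinite buffer every packet that it decodes and the destination does not. A user is released of a packet once either receiver has decoded it, and the relay is released of a packet once the destination has decoded it. Feedback is immediate and reliable.

Let $Q(t)$ be the size of the relay's queue at the start of slot $t$, with $Q(0)$ fixed and arbitrary. We call the queue *stable* if this Markov chain has a stationary distribution. It is *strongly stable* if $\limsup_t t^{-1}\sum_{\tau<t}\mathbb E Q(\tau)<\infty$. The *throughput* $\mu_i$ of user $i$ is the limit of $t^{-1}$ times the expected number of its packets that reach $d$ in the first $t$ slots.

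### 2.2. Physical Layer Model

Under Rayleigh fading, the power that $j$ receives from $i$ is exponential with some mean $m_{ij}>0$, independently across links and slots. Receiver $j$ has noise power $\eta_j>0$ and decodes a packet whose signal to interference plus noise ratio (SINR) is at least $\gamma_j>0$. Let $T$ be the set of transmitting nodes, with $i\in T$ and $j\notin T$. Averaging the exponential tail over the interference gives the success probability

$$
P^j_{i/T}=e^{-\gamma_j\eta_j/m_{ij}}\prod_{k\in T\setminus\{i\}}\left(1+\gamma_j\frac{m_{kj}}{m_{ij}}\right)^{-1}\in(0,1). \tag{1}
$$

We use only these probabilities, the independence of the two receivers given $T$, and the fact that the channel is independent and identically distributed over slots. The decoding events of different packets at one receiver may depend on each other in any way.

## 3. Analysis

We first treat any number of users, symmetric or not, and collect the results in Theorem 1. We then recover the expressions of [1] for two users and for $n$ symmetric users.

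### 3.1. General case

**Service rate and queue dynamics.** For a slot in which the relay transmits, let $\sigma$ be the probability that it succeeds, and let $D_i$ be the probability that user $i$ is released of a packet. For a slot in which the relay is silent, let $L_i$ be the probability that user $i$ is released of a packet, and let $X\in\{0,\dots,n\}$ be the number of packets that the relay stores. Put $p_k=P(X=k)$ and $\lambda_0=\mathbb EX$. If $U$ is the random set of transmitting users, then

$$
\begin{aligned}
\sigma&=\mathbb E\,P^d_{0/U\cup\{0\}}, &
\lambda_0&=\mathbb E\sum_{i\in U}(1-P^d_{i/U})P^0_{i/U},\\
D_i&=\mathbb E\big[\mathbf 1_{i\in U}\,P^d_{i/U\cup\{0\}}\big], &
L_i&=\mathbb E\big[\mathbf 1_{i\in U}\big(P^d_{i/U}+(1-P^d_{i/U})P^0_{i/U}\big)\big].
\end{aligned}\tag{2}
$$

None of these quantities involves $q_0$. A nonempty queue has service rate $\mu=q_0\sigma$ and arrival rate $\lambda_1=(1-q_0)\lambda_0$.

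From state $0$ the queue moves to $X$. From a state $x\ge1$ it moves to $x+X$ with probability $1-q_0$, moves to $x-1$ with probability $\mu$, and otherwise stays at $x$. The chain is irreducible because $\lambda_1,\mu>0$, and aperiodic because $\sigma<1$.

We use the following standard fact [11, Theorems 1.7.6, 1.7.7 and 1.8.3].

> **(M)** If an irreducible aperiodic Markov chain on a countable set has a stationary distribution $s$, then every invariant measure is a multiple of $s$, and the probability of being in state $k$ at time $t$ tends to $s_k$ from every initial state.

**An invariant measure.** Let $R,R_1,R_2,\dots$ be independent, with

$$
P(R=r)=\frac{P(X\ge r)}{\lambda_0},\qquad r\ge1,
$$

as their common distribution. Put $S_0=0$ and $S_h=R_1+\dots+R_h$, so that $S_h\ge h$. For a function $f$, write $\nabla f(x)=f(x)-f(x-1)$. Splitting a jump of size $X$ into unit steps gives

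$$
\mathbb Ef(x+X)-f(x)=\sum_{r\ge1}P(X\ge r)\,\nabla f(x+r)=\lambda_0\,\mathbb E\nabla f(x+R). \tag{3}
$$

Take the weights $w_0=1$ and $w_h=(\lambda_0/\mu)(\lambda_1/\mu)^{h-1}$ for $h\ge1$. They satisfy the birth–death relations

$$
\lambda_0w_0=\mu w_1,\qquad \lambda_1w_h=\mu w_{h+1}\quad(h\ge1). \tag{4}
$$

We claim that, whether or not the queue is stable, the measure

$$
\nu_k=\sum_{h\ge0}w_h\,P(S_h=k) \tag{5}
$$

is invariant. Only the terms with $h\le k$ contribute, and the term $h=k$ is positive, so $0<\nu_k<\infty$.

To prove the claim, fix $k$ and let $f$ be the indicator of $k$. Let $\Delta(x)=\mathbb E[f(Q(t+1))\mid Q(t)=x]-f(x)$. By (3),

$$
\Delta(0)=\lambda_0\,\mathbb E\nabla f(R),\qquad
\Delta(x)=\lambda_1\,\mathbb E\nabla f(x+R)-\mu\nabla f(x)\quad(x\ge1).
$$

Put $c_0=0$ and $c_h=\mu w_h\,\mathbb E\nabla f(S_h)$ for $h\ge1$. Since $S_h+R$ is distributed as $S_{h+1}$, the relations (4) give

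$$
w_h\,\mathbb E\Delta(S_h)=c_{h+1}-c_h\qquad(h\ge0).
$$

Also $c_h=0$ for $h>k+1$, because then $S_h-1>k$. Summing over $h$ yields $\sum_x\nu_x\Delta(x)=0$. This is the balance equation at state $k$, and the claim is proved.

**Stability.** The total mass of $\nu$ is $W=\sum_hw_h$. If $W$ is finite, then $s=\nu/W$ is a stationary distribution. If $W$ is infinite, then (M) shows that there is none. Hence the queue is stable exactly when $\lambda_1<\mu$. Since $\mu-\lambda_1+\lambda_0=q_0(\lambda_0+\sigma)$, this condition reads

$$
q_0>\theta:=\frac{\lambda_0}{\lambda_0+\sigma}. \tag{6}
$$

Assume (6) from now on, and let $Q$ have distribution $s$.

**Empty queue and arrival rate.** We have $\nu_0=1$ and $W=1+\lambda_0/(\mu-\lambda_1)$, so

$$
P(Q=0)=\frac{\mu-\lambda_1}{\mu-\lambda_1+\lambda_0}=1-\frac{\theta}{q_0}. \tag{7}
$$

By (M), the probability that the relay transmits in slot $t$ tends to $q_0P(Q>0)=\theta$. Packets arrive only when it is silent, so the average arrival rate is

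$$
\lambda=(1-\theta)\lambda_0=\theta\sigma=\frac{\mu\lambda_0}{\mu-\lambda_1+\lambda_0}. \tag{8}
$$

**Average queue size.** We have $\mathbb ES_h=h\,\mathbb ER$, and

$$
\mathbb ER=\frac{\mathbb E[X(X+1)]}{2\lambda_0},\qquad \sum_hhw_h=\frac{\lambda_0\mu}{(\mu-\lambda_1)^2}.
$$

By (5), the mean of $Q$ is the product of these two numbers divided by $W$:

$$
\overline Q=\frac{\mu\sum_{k=1}^nk(k+1)p_k}{2(\mu-\lambda_1)(\mu-\lambda_1+\lambda_0)}. \tag{9}
$$

If $Q(0)=j$, the invariance of $s$ gives $P(Q(t)=k)\le s_k/s_j$ for all $t$ and $k$. By (M) and dominated convergence, $\mathbb EQ(t)\to\overline Q$. In particular, the queue is strongly stable.

**Throughput.** The probability that user $i$ is released of a packet in slot $t$ tends to $\theta D_i+(1-\theta)L_i$. Over the first $t$ slots, the number of its packets released and the number that reach $d$ differ by at most $Q(0)+Q(t)$, which has bounded mean. Dividing by $t$ gives

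$$
\mu_i=\theta D_i+(1-\theta)L_i. \tag{10}
$$

We have proved the following.

**Theorem 1.** *In the model of Section 2, the relay's queue is stable if and only if $\lambda_1<\mu$, that is, if and only if $q_0>q_{0\min}=\theta$. In that case:*

1. *the queue is strongly stable, and its stationary distribution is $\nu/W$;*
2. *its probability of being empty, its average arrival rate and its average size are given by (7), (8) and (9);*
3. *the throughput of user $i$ is given by (10).*

*In particular, the arrival rate, the throughput of each user and the aggregate throughput do not depend on $q_0\in(\theta,1)$.*

Since $\mu=q_0\sigma$, condition (6) also says that the expression $\theta\sigma$ in (8) is smaller than $\mu$. This is the equivalence of $\lambda<\mu$ and $\lambda_1<\mu$ noted in [1].

### 3.2. Two-user case

For $n=2$, each expectation in (2) is a sum over the four possible sets $U$. Writing out these sums turns $\mu=q_0\sigma$, (6) and (10) into [1, Eqs. (2), (16), (19), (20)]. Formulas (7) and (8) are [1, Eqs. (14), (15)]. Formula (9) becomes

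$$
\overline Q=\frac{\mu\,(p_1+3p_2)}{(\mu-\lambda_1)(\mu-\lambda_1+\lambda_0)}.
$$

In the notation of [1], $p_k^0=p_k$ and $p_k^1=(1-q_0)p_k$. The last display agrees with [1, Eq. (18)] once a misprint there is corrected: the last bracket of its numerator should be $\mu-2p_1^1-5p_2^1$. The corrected expression is the case $n=2$ of [1, Eq. (27)], which we check next.

### 3.3. Symmetric users

Put $M=\sum_kk(k+3)p_k$. The numerator of [1, Eq. (27)] is

$$
(\lambda_1-\mu)M+\lambda_0\big(2\mu-(1-q_0)M\big)=-\mu(M-2\lambda_0)=-\mu\sum_kk(k+1)p_k,
$$

and its denominator is $-2(\mu-\lambda_1)(\mu-\lambda_1+\lambda_0)$. So that formula is (9).

Now let all users have the same links and the same transmission probability $q$. Grouping the sets $U$ in (2) by size turns $\mu=q_0\sigma$, (6) and (10) into [1, Eqs. (21), (26), (28)], with link probabilities taken from (1). The double sum in [1, Eq. (26)] equals $\lambda_0$, by the formula for the mean of a binomial distribution.

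These sums have closed forms. Let $P_0$, $P_d$ and $P_{0d}$ be the success probabilities, without interference, of the user–relay, user–destination and relay–destination links. Put $\beta=m_{0d}/m_{1d}$, $u_j=1/(1+\gamma_j)$ and $\varphi(u)=1-q+qu$. The binomial theorem gives

$$
\begin{aligned}
\sigma&=P_{0d}\,\varphi\!\left(\frac{\beta}{\beta+\gamma_d}\right)^{n}, &
\lambda_0&=nqP_0\left[\varphi(u_0)^{n-1}-P_d\,\varphi(u_0u_d)^{n-1}\right],\\
D_i&=\frac{qP_d\,\varphi(u_d)^{n-1}}{1+\beta\gamma_d}, &
L_i&=qP_d\,\varphi(u_d)^{n-1}+\frac{\lambda_0}{n}.
\end{aligned}
$$

Because $D_i\le L_i$, the aggregate throughput of a stable network satisfies

$$
0<n\mu_i\le n\left[\varphi(u_d)^{n-1}+\varphi(u_0)^{n-1}\right].
$$

Fix $q$, $q_0$ and the links. The right side tends to zero as $n\to\infty$. Hence, if the queue is stable for some $n$, then among the stable values of $n$ there is one that maximizes the aggregate throughput. Such an optimum was observed numerically in [1].

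**Remark.** The expressions for $p_k^0$ in [1, Eqs. (7), (8), (23)] treat the decoding events of different users as independent given $U$. Under the literal SINR rule they are dependent. For example, if $\gamma_0\ge1$ the relay never decodes two packets in one slot. Theorem 1 holds under either convention, with the corresponding $p_k$ in (9). Formulas (6), (7), (8) and (10) are the same under both, since they involve $X$ only through its mean.

## 4. Numerical Results

The following example can be checked by hand. Its parameters are chosen for easy arithmetic and do not come from a particular geometry. Let $\sigma=1/2$ and $(p_0,p_1,p_2)=(5/8,1/4,1/8)$. Then $\lambda_0=\theta=1/2$, and $R$ equals $1$ or $2$ with probabilities $3/4$ and $1/4$.

For $q_0=3/4$ we have $\mu=3/8$, $\lambda_1=1/8$, $w_1=4/3$ and $w_2=4/9$. Formula (5) gives $(\nu_0,\nu_1,\nu_2)=(1,1,7/12)$. The balance equations at states $0$ and $1$ hold:

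$$
\tfrac58\nu_0+\tfrac38\nu_1=1=\nu_0,\qquad \tfrac14\nu_0+\tfrac{17}{32}\nu_1+\tfrac38\nu_2=1=\nu_1.
$$

The table shows the effect of varying $q_0$.

| $q_0$ | $P(Q=0)$ | $\overline Q$ | $q_0P(Q>0)$ | $\lambda$ |
|---|---|---|---|---|
| $3/5$ | $1/6$ | $25/8$ | $1/2$ | $1/4$ |
| $3/4$ | $1/3$ | $5/4$ | $1/2$ | $1/4$ |
| $9/10$ | $4/9$ | $25/32$ | $1/2$ | $1/4$ |

A larger $q_0$ shortens the queue, while the fraction of slots in which the relay transmits stays at $\theta$.

## 5. Conclusions

In this note we derived the stability and performance formulas of [1], for a half-duplex relay and finitely many saturated users, from one explicit invariant measure. Its total mass decides stability. When that mass is finite, the normalized mass at zero gives the arrival rate and the throughputs, and the mean gives the average queue size. The threshold $q_{0\min}$ is also the long-run fraction of slots in which a stable relay transmits, which explains why the throughput does not depend on $q_0$.

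The argument uses saturation to make the relay's queue a Markov chain on its own. It does not cover users with external arrivals or several interacting relays.
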